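# Recommend-to-Match with an Unknown Acceptance Probability: Price, Policies, and Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** In the recommend-to-match problem of Liu, Liu, and Qi (2025), a platform shows each demand to at most $\theta$ suppliers and keeps the best one who accepts. When all suppliers accept with the same probability $p$, the three policies analyzed there do not depend on $p$. We ask how much of the optimal utility any policy can guarantee without knowing $p$. **Methodology/results:** For every cap $\theta\le 64$, the answer is exactly $\frac12(1+1/\sqrt\theta)$, attained by a lottery computed from a linear program. Although this formula suggests a limit of one half, the answer for large caps is $(1+o(1))\ln\ln\theta/\ln\theta$, and a deterministic greedy rule attains this rate. The three existing policies guarantee at most $1/\theta$. The best surrogate objective that is a sum over demands guarantees $(1+o(1))(4/\theta)^{1/3}$. The large-cap result extends to heterogeneous probabilities known up to a common factor. **Managerial implications:** With four recommendations per demand and a common acceptance rate, a platform can secure 75% of the optimal expected utility without any acceptance data. The same guarantee holds when a common shock correlates the responses.

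## 1. Introduction

Freight and ride-hailing platforms depend on workers who are free to decline jobs. A common response is to show each job to several workers and commit only after they answer. Liu, Liu, and Qi (2025), henceforth LLQ, formalize this practice as the recommend-to-match problem.

The right recommendation depends on how often suppliers accept. If acceptance is likely, suppliers should be spread over many demands. If it is unlikely, they should be concentrated on the most valuable ones. Yet the acceptance rate moves with weather, fuel prices, and competing offers, and in a new market there may be no data on it.

LLQ analyze a direct assignment policy (DAP), a deterministic inner maximization policy (DIMP), and a mixed-integer exponential cone program (MIECP). We start from the observation that a common acceptance probability $p$ drops out of all three. It multiplies the first two objectives and adds a constant to the third. These policies therefore face an informational limit, whatever their formulation. *How well can a platform recommend if it does not know $p$?*

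We call the worst-case ratio of the informed optimum to a policy's expected utility the *price* of that policy. Our contributions are as follows.

1. **Exact price for practical caps.** For $2\le\theta\le64$, the smallest possible price is $2\sqrt\theta/(\sqrt\theta+1)$. A polynomial-time randomized policy attains it (Theorem 1).
2. **Sharp price for large caps.** The smallest price is $(1+o(1))\ln\theta/\ln\ln\theta$ (Theorem 2). A deterministic rule that only compares utilities attains it, including the leading constant (Proposition 3).
3. **Limits of surrogate objectives.** DAP, DIMP, and MIECP each have price at least $\theta$. The best price of any separable surrogate is $(\theta/4)^{1/3}$, up to an additive term of 2 (Propositions 1 and 2).
4. **Extensions.** For utilities in $[a,b]$, the best price valid for all caps is exactly $1+\ln(b/a)$ (Proposition 4). The sharp large-cap rate persists with heterogeneous probabilities of unknown scale (Theorem 3).

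All proofs are in the E-Companion.

## 2. Literature Review

Three streams of work are relevant: recommendations with rejections, robust matchings, and simultaneous approximation.

### 2.1. Recommendations with Supply Rejections

With a known common probability, the problem is a maximum-weight matching between suppliers and ranked slots (Ekbatani et al. 2026; see also LLQ). Lian et al. (2018) solve rank-weighted assignment problems of this kind for paper reviewing. For heterogeneous probabilities and no cap, Ekbatani et al. (2026) prove APX-hardness and obtain a ratio slightly above $1-1/e$. LLQ obtain $1-1/e-\varepsilon$ with a cap. El Housni and Hennebelle (2026) give a guarantee that holds whichever accepting supplier is chosen. These algorithms take the probabilities as input.

The closest guarantee for a policy that ignores $p$ is Theorem 2 of LLQ. As its smoothing parameter vanishes, MIECP earns a fraction $p/(1-(1-p)^\theta)$ of the optimum, which tends to $1/\theta$ as $p\to0$. LLQ also test misspecified probabilities numerically. We know of no earlier analysis of the best guarantee over all $p$.

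### 2.2. Robust Matchings

Hassin and Rubinstein (2002) find a matching whose $k$ heaviest edges are within a factor $\sqrt2$ of the best $k$-edge matching, for all $k$. Matuschke, Skutella, and Soto (2018) improve the factor to $\ln4$ by randomization. Their lower bound for randomized policies equals our price at $\theta=2$. In their model the unknown $k$ limits the whole matching. In ours it acts on each demand separately, and no constant factor is possible. Kobayashi and Takazawa (2017) prove a lower bound of the same $\log/\log\log$ form for cardinality robustness in knapsack problems.

### 2.3. Simultaneous Approximation

We borrow several standard ideas. Reducing a family of objectives to prefix sums follows Goel and Meyerson (2006). Harmonic rank weights appear in the test-score method of Sekar, Vojnovic, and Yun (2021). Balancing the number of scales against their spacing also gives the $\log/\log\log$ bound of Dobzinski, Feige, and Feldman (2021) for approximating budget-additive valuations. The threshold distribution behind Proposition 4 is familiar from online search and booking (El-Yaniv et al. 2001, Ball and Queyranne 2009). The exact bound rests on Lemmas 2–4, which to our knowledge are new.

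## 3. Model and Analysis

We first define the price of a policy and evaluate separable benchmarks. We then develop optimal policies and extend them.

### 3.1. Problem Description and Formulation

A *market* consists of finite sets of demands $\mathcal A^D$ and suppliers $\mathcal A^S$, with utilities $u_{ij}\ge0$ that are not all zero. Fix an integer cap $\theta\ge2$. A *recommendation* is a binary matrix $\mathbf x$ satisfying
$$\sum_j x_{ij}\le\theta\quad\forall i\in\mathcal A^D,\qquad \sum_i x_{ij}\le1\quad\forall j\in\mathcal A^S. \tag{1}$$
Write $S_i=\{j:x_{ij}=1\}$, and let $\tilde\xi_{ij}\in\{0,1\}$ indicate whether supplier $j$ would accept demand $i$. The expected utility is
$$Obj(\mathbf x)=\sum_i\mathbb E\Big[\max_j u_{ij}\tilde\xi_{ij}x_{ij}\Big].$$
When the responses are i.i.d. Bernoulli($p$), we denote this objective by $Obj_p$ and its maximum by $OPT_p$.

An *oblivious policy* sees the market and $\theta$, but not $p$, and returns a possibly random recommendation. Its *price* is the supremum of $OPT_p/\mathbb E[Obj_p(\mathbf x)]$ over all markets and all $p\in(0,1]$. Let $R(\theta)$ be the infimum of the prices of oblivious policies, with no restriction on running time.

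Our policies satisfy a stronger requirement. Let $T_k(\mathbf x)$ be the total obtained by counting the $k$ largest recommended utilities of each demand. Let $\phi(k)$ be the maximum of $\sum_{ij}u_{ij}x_{ij}$ when the cap is $k$. We call a policy *$R$-robust* if, in every market,
$$\mathbb E[T_k(\mathbf x)]\ge\phi(k)/R,\qquad k=1,\dots,\theta.$$

**Lemma 1.** *Suppose each demand's response vector $(\tilde\xi_{ij})_j$ is exchangeable, with the same law for all demands. Then an $R$-robust policy earns at least $1/R$ of the optimum for that law. In particular, its price is at most $R$.*

The lemma covers correlation caused by a random $p$ with an arbitrary unknown distribution. This $p$ may be drawn once for the market or separately for each demand.

### 3.2. Separable Benchmarks

With a common probability, DAP, DIMP, and MIECP maximize, respectively,
$$p\sum_{i,j}u_{ij}x_{ij},\qquad p\sum_i\max_j u_{ij}x_{ij},\qquad \tau\sum_i\log\Big(p\sum_j e^{u_{ij}/\tau}x_{ij}\Big).$$

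**Proposition 1.** *DAP, DIMP, and MIECP each have price at least $\theta$. For MIECP this holds even if $\tau$ is tuned to the market.*

One might look for a better surrogate of the same form. A *separable rule* maximizes $\sum_i g_i(S_i)$, where the real number $g_i(S)$ may depend on $\theta$, $i$, $S$, and $(u_{ij})_{j\in S}$, but not on the rest of the market. Its guarantee must hold for every maximizer, since otherwise any policy could be hidden in the tie-breaking.

**Proposition 2.** *Every separable rule has price at least $(\theta/4)^{1/3}$. Conversely, let $c=\lceil(\theta/4)^{1/3}\rceil$. The rule that weights each demand's $r$th largest utility by $\min\{1,c/r\}$ is $(c+1)$-robust, and it is computed by one maximum-weight matching.*

The lower bound needs no concavity or tractability assumption. The difficulty is that a separable rule keeps its decision when other demands and their suppliers leave the market. A robust policy must reconsider, because the remaining suppliers are now a larger share of the pool.

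### 3.3. A Hedged LP Policy

#### 3.3.1. Formulation.

Give each demand $\theta$ slots, and let $z_{ijr}$ be the probability that supplier $j$ occupies slot $r$ of demand $i$. After computing $\phi(1),\dots,\phi(\theta)$, solve
$$
\begin{aligned}
\textbf{[H-LP]}:\ \max\ \ &\alpha\\
\text{s.t. }\ &\sum_{r\le k}\sum_{i,j}u_{ij}z_{ijr}\ge\alpha\,\phi(k),\qquad k=1,\dots,\theta,\\
&\sum_j z_{ijr}\le1\ \ \forall i,r,\qquad\sum_{i,r}z_{ijr}\le1\ \ \forall j,\qquad \mathbf z\ge0.
\end{aligned}
$$
A feasible $\mathbf z$ is a fractional bipartite matching, so it decomposes in polynomial time into a lottery over matchings. The *H-LP policy* draws from this lottery. It satisfies $\mathbb E[T_k(\mathbf x)]\ge\alpha\phi(k)$ for all $k$, so it remains to bound $\alpha$.

#### 3.3.2. Performance Analysis.

We ask slot $r$ to earn $1/R$ of the increment $\phi(r)-\phi(r-1)$, and we count the supply this requires.

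A *profile* consists of integers $0=k_0<k_1<\dots<k_K\le\theta$ and slopes $\Delta_1>\dots>\Delta_K\ge0$, with $\Delta_1>0$. Define
$$\phi_l=\sum_{s\le l}(k_s-k_{s-1})\Delta_s,\qquad M_l=\phi_l/k_l,$$
so that $M_1>\dots>M_K>0$. Let $H$ be the piecewise linear function on $[0,M_1]$ that interpolates $(0,0)$ and the points $(M_l,1/k_l)$. For $R>1$, the *load* of the profile is
$$\Lambda_R=\sum_{l=1}^K(k_l-k_{l-1})\,H(\Delta_l/R).$$

In any market, $\phi$ is nondecreasing and concave, because it is the value of an integral LP as a function of its right-hand side. Its maximal linear pieces on $[0,\theta]$ form the market's profile. A share $H(v)$ of each supplier then suffices for one layer of slots to earn $v$.

**Lemma 2.** *If a market's profile has $\Lambda_R\le1$, then H-LP has value at least $1/R$.*

The next lemma bounds the load using only the ratios of consecutive breakpoints. Write $R=1+\rho$ and
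$$h(\varepsilon)=\big(\sqrt{1-\varepsilon}-\sqrt{\rho\varepsilon}\big)^2,\qquad 0<\varepsilon\le1/R.$$
The difference being squared is nonnegative on this interval, so $h$ is decreasing and at most 1.

**Lemma 3.** *For every profile and every $R>1$, there are $n\ge0$ and $\varepsilon_1,\dots,\varepsilon_n\in(0,1/R]$ with $\prod_l\varepsilon_l\ge1/\theta$ such that*
$$R\Lambda_R\le1+\sum_{l=1}^n h(\varepsilon_l).$$

For moderate caps, one large step between breakpoints costs at least as much as several small ones.

**Lemma 4.** *Let $2\le\theta\le64$ and $\rho=(\sqrt\theta-1)/(\sqrt\theta+1)$. If $\varepsilon,\varepsilon'\in(0,1/R]$ and $\varepsilon\varepsilon'\ge1/\theta$, then $h(\varepsilon)+h(\varepsilon')\le h(\varepsilon\varepsilon')$.*

**Theorem 1.** *For $2\le\theta\le64$,*
$$R(\theta)=\frac{2\sqrt\theta}{\sqrt\theta+1},$$
*and the H-LP policy is $R(\theta)$-robust.*

At the caps $\theta=4$ and $\theta=5$ used in the experiments of LLQ, the guarantees are 75% and about 72.4%. The three benchmarks guarantee at most 25% and 20%. The worst market has only two utility levels. Large caps leave room for many levels, and the formula eventually fails.

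**Theorem 2.** *For every $\theta$, the H-LP policy is $R$-robust whenever $R>1$ and $R^{R-1}\ge\theta$. Moreover,*
$$R(\theta)=(1+o(1))\frac{\ln\theta}{\ln\ln\theta}\qquad\text{as }\theta\to\infty.$$

#### 3.3.3. A Deterministic Alternative.

The asymptotically optimal price requires neither randomization nor an LP. Fix an integer $B\ge2$ and let $K=\lceil\log_B\theta\rceil$.

**Rotating-cap greedy.** Cycle through the temporary caps $1,B,\dots,B^{K-1}$ in this order, using one cap per step. At each step, consider the pairs whose supplier is unassigned and whose demand has fewer suppliers than the temporary cap. Add such a pair of largest utility, if one exists. Stop after a full cycle with no addition.

**Proposition 3.** *Rotating-cap greedy is $(K+B)$-robust. With $B=\lceil\ln\theta/(\ln\ln\theta)^2\rceil$ for large $\theta$, its price is $(1+o(1))\ln\theta/\ln\ln\theta$.*

The rule uses only the order of the utilities, so it also applies when the platform can rank pairs but cannot value them.

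### 3.4. Extensions

A narrow utility range bounds the price regardless of the cap.

**Proposition 4.** *On markets whose positive utilities lie in $[a,b]$, where $0<a<b$, there is a $(1+\ln(b/a))$-robust policy for every $\theta$. No smaller bound on the price holds for all $\theta$.*

Next, suppose the responses are independent with probabilities $p_{ij}=\lambda\hat p_{ij}$. The propensities $\hat p_{ij}\in[0,1]$ are known. The market-wide factor $\lambda\in(0,1]$ is unknown, apart from a lower bound $\lambda_0\ge0$. We read $1/0$ as $\infty$.

**Theorem 3.** *Let $B\ge2$ and $K\ge1$ be integers with $B^K\ge\min\{\theta,1/\lambda_0\}$. By solving $K$ LPs and rounding, one obtains a random recommendation that earns at least $1/(K+B)$ of the optimum in expectation, for every $\lambda\ge\lambda_0$.*

The choice of $B$ in Proposition 3 again gives price $(1+o(1))\ln\theta/\ln\ln\theta$, which is optimal by Theorem 2. If $\lambda_0>0$, the price is bounded independently of $\theta$.

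## 4. Numerical Illustration

Take $\theta=4$, with four demands and four suppliers. One demand has utility 3 with every supplier, and the others have utility 1. Giving $r\ge1$ suppliers to the first demand and spreading the rest yields $3(1-(1-p)^r)+(4-r)p$.

DAP chooses $r=4$, while DIMP and MIECP choose $r=1$. One optimal H-LP lottery chooses $r=2$ or $r=3$ with equal probability. Table 1 follows directly from the formula.

**Table 1.** Expected utility as a percentage of $OPT_p$

| Policy | $p\to0$ | $p=0.2$ | $p=0.5$ | $p=0.8$ | $p=1$ |
|---|---|---|---|---|---|
| DAP | 100 | 100 | 86.5 | 62.4 | 50 |
| DIMP, MIECP | 50 | 67.8 | 92.3 | 100 | 100 |
| H-LP | 75 | 88.8 | 98.1 | 86.0 | 75 |

This is the worst market of Theorem 1. No policy exceeds 75% at both ends of the table.

## 5. Concluding Remarks

Not knowing the acceptance rate has a moderate, exactly computable cost at practical caps. The cost is unbounded as the cap grows, but it grows far more slowly than the loss of any separable surrogate.

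We have not determined the exact price for each $\theta>64$, nor the first cap at which the formula of Theorem 1 fails. The value 64 is where Lemma 4 becomes tight. The exact price of deterministic policies at small caps also remains open.

# E-Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

For $r\le\min\{\theta,|\mathcal A^S|\}$, let $w_r$ be the probability that $r-1$ given suppliers reject and one further given supplier accepts. Set $w_r=0$ for larger $r$. By exchangeability, $w_r$ is well defined. It is nonincreasing, since dropping one required rejection enlarges the event.

A demand receives its $r$th largest recommended utility with probability $w_r$. Summation by parts gives
$$Obj(\mathbf x)=\sum_{k=1}^\theta(w_k-w_{k+1})T_k(\mathbf x).$$
The coefficients are nonnegative, and every recommendation has $T_k\le\phi(k)$. The claim follows. ∎

### EC.1.2. Proof of Proposition 1

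Let $\mathcal M(U)$ be the market with $\theta$ demands and $\theta$ suppliers in which demand 1 has utility $U>1$ with every supplier and all other utilities are 1. In this market,
$$OPT_1=U+\theta-1,\qquad OPT_p\ge U(1-(1-p)^\theta)=pU\theta-O(p^2). \tag{EC.1}$$

DAP gives all suppliers to demand 1 and earns $U$ at $p=1$. Its ratio tends to $\theta$ as $U\downarrow1$.

DIMP gives each demand one supplier. So does MIECP for every $\tau$, because its objective is $-\infty$ otherwise. Both earn $p(U+\theta-1)$. Letting $p\to0$ and then $U\to\infty$ gives the ratio $\theta$. ∎

### EC.1.3. Proof of Proposition 2

*Step 1: Lower bound.* Let a separable rule have price $R$. We may assume $R<\theta$. Put $U=\sqrt{\theta/R}>1$. Take $\theta$ suppliers, one demand with utility $U$, and $2\theta$ demands with utility 1. Fix a maximizer, and let it give $r$ suppliers to the valuable demand. It earns at most $p(Ur+\theta)$, so letting $p\to0$ yields $R\ge U\theta/(Ur+\theta)$.

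We claim that $r\le RU$. If $r\ge1$, keep only the valuable demand, its $r$ suppliers, and the demands that received nothing. At least $\theta$ such demands remain. The restricted solution maximizes the surrogate in this smaller market, since any improvement could be combined with the discarded part of the original solution. At $p=1$, this gives $R\ge(U+r-1)/U\ge r/U$.

Therefore $R\ge U\theta/(RU^2+\theta)=U/2$, which is equivalent to $4R^3\ge\theta$.

*Step 2: Dual prices.* Let $w_r=\min\{1,c/r\}$ for $r\le\theta$. Take any maximizer of the proposed rule and place each demand's suppliers in slots by decreasing utility. By rearrangement, this is a maximum-weight matching for the weights $w_ru_{ij}$. Hence there are $y_{ir},\pi_j\ge0$ with $y_{ir}+\pi_j\ge w_ru_{ij}$. Equality holds on matched pairs, and the variables vanish on unmatched slots and suppliers.

Fix a demand. Let $u_r$, $y_r$, and $\pi_{(r)}$ be the utility, slot variable, and supplier price at slot $r$. All three are zero for an empty slot and for $r=\theta+1$. Put $w_{\theta+1}=0$. Then $y_s+\pi_{(r)}\ge w_su_r$ for all $r,s$, with equality when $s=r$. Consequently,
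$$(w_r-w_{r+1})u_{r+1}\le y_r-y_{r+1}\le(w_r-w_{r+1})u_r.$$
Write $d_n=u_n-u_{n+1}\ge0$ and sum over $r\ge q$. Using $\pi_{(q)}=w_qu_q-y_q$, we obtain
$$y_q\le\sum_{n\ge q}(w_q-w_{n+1})d_n,\qquad \pi_{(q)}\le\sum_{n\ge q}w_nd_n.$$
In particular, $\sum_r\pi_{(r)}\le\sum_n\min\{n,c\}\,d_n$.

For any $q\le\theta$, dual feasibility gives $\phi(k)\le(k\sum_i y_{iq}+\sum_j\pi_j)/w_q$. The demand contributes $\sum_n\min\{n,k\}\,d_n$ to $T_k$. It therefore suffices to find, for each $k$, a $q$ such that for all $n\le\theta$,
$$\Gamma_n:=k\Big(1-\frac{w_{n+1}}{w_q}\Big)\mathbf 1_{n\ge q}+\frac{\min\{n,c\}}{w_q}\le(c+1)\min\{n,k\}.$$

*Step 3: Choice of $q$.* For $k\le c$, take $q=1$. If $n<c$, then $\Gamma_n=n<c$. If $n\ge c$, then $\Gamma_n\le k+c\le(c+1)k$.

For $k>c$, take $q=c^2+1$. We have $q\le\theta$, because $\theta\ge2$ when $c=1$ and $\theta>4(c-1)^3\ge c^2$ when $c\ge2$. There are three cases.

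- If $n<q$, then $\Gamma_n=(q/c)\min\{n,c\}\le(c+1)\min\{n,k\}$.
- If $n\ge\max\{q,k\}$, then $\Gamma_n\le k+q\le(c+1)k$.
- If $q\le n<k$, then $1-w_{n+1}/w_q=(n-c^2)/(n+1)\le n/(4c^2)$. Since $k\le4c^3$, we get $\Gamma_n\le cn+q\le(c+1)n$. ∎

### EC.1.4. Proof of Lemma 2

Let $\mathbf x^l$ attain $\phi(k_l)$. The matrix $\mathbf x^l/k_l$ has demand sums at most 1, supplier sums at most $1/k_l$, and total utility $M_l$. Now take convex combinations of consecutive matrices, or of the last matrix and zero. For every $v\in[0,M_1]$, this gives a matrix with demand sums at most 1, supplier sums at most $H(v)$, and total utility $v$.

For $k_{l-1}<r\le k_l$, let $(z_{ijr})_{ij}$ be this matrix with $v=\Delta_l/R$. Each supplier is used at most $\Lambda_R\le1$ in total. The first $k$ layers earn exactly $\phi(k)/R$. ∎

### EC.1.5. Proof of Lemma 3

*Step 1: Shape of $H$.* Set $\Delta_{K+1}=M_{K+1}=0$ and $I_l=\phi_l-k_l\Delta_{l+1}$. Then $I_1>0$, and $I_l-I_{l-1}=k_l(\Delta_l-\Delta_{l+1})\ge0$ for $l\ge2$. Checking the two endpoints shows that
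$$H(v)=\frac{v-\Delta_{l+1}}{I_l}\qquad\text{on }J_l:=[M_{l+1},M_l). \tag{EC.2}$$
The slopes $1/I_l$ are nondecreasing in $v$, so $H$ is convex.

*Step 2: Merging blocks.* Each $\Delta_l/R$ lies in one interval $J_{\sigma(l)}$, and $\sigma$ is a nondecreasing map from $\{1,\dots,K\}$ to itself. Suppose $\sigma(l)=\sigma(l+1)$. Delete $k_l$ and replace $\Delta_l,\Delta_{l+1}$ by their average, weighted by block length. The result is again a profile.

Evaluated with the old $H$, the load is unchanged, because $H$ is affine on $J_{\sigma(l)}$. The new interpolant omits the node $(M_l,1/k_l)$ and keeps all the others. By convexity, it is at least the old $H$ on its domain. Thus merging does not decrease the load.

After finitely many merges, $\sigma$ is injective and hence the identity. We may therefore assume $\Delta_l/R\in J_l$ for every $l$.

*Step 3: Bound on the load.* For $0\le l<K$, let $\beta_l=\phi_l/\phi_{l+1}$ and $\varepsilon_l=k_l/k_{l+1}$, so that $\beta_0=\varepsilon_0=0$. For $1\le l<K$, Step 2 gives $M_{l+1}\le\Delta_l/R\le M_l/R$. Hence
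$$R\varepsilon_l\le\beta_l\le1,\qquad 0\le l<K. \tag{EC.3}$$
Also, $\varepsilon_1\cdots\varepsilon_{K-1}=k_1/k_K\ge1/\theta$.

Let $t_l=k_l\Delta_{l+1}/I_l\ge0$, so that $t_K=0$ and $\phi_l/I_l=1+t_l$. By (EC.2) and (EC.3),
$$
\begin{aligned}
R(k_l-k_{l-1})H(\Delta_l/R)&=(1-\beta_{l-1})(1+t_l)-R(1-\varepsilon_{l-1})t_l\\
&=1-\beta_{l-1}-t_l(\rho+\beta_{l-1}-R\varepsilon_{l-1})\\
&\le1-\beta_{l-1}-\rho t_l.
\end{aligned}
$$
Summing gives $R\Lambda_R\le1+\sum_{l=1}^{K-1}(1-\beta_l-\rho t_l)$.

Finally, $\phi_{l+1}/I_l=1+t_l/\varepsilon_l$, so $\beta_l=\varepsilon_l+\varepsilon_l(1-\varepsilon_l)/(\varepsilon_l+t_l)$. The AM–GM inequality yields
$$1-\beta_l-\rho t_l=1-\varepsilon_l+\rho\varepsilon_l-\Big[\frac{\varepsilon_l(1-\varepsilon_l)}{\varepsilon_l+t_l}+\rho(\varepsilon_l+t_l)\Big]\le h(\varepsilon_l).\qquad∎$$

### EC.1.6. Proof of Lemma 4

Within this proof, write $x=\sqrt\varepsilon$, $y=\sqrt{\varepsilon'}$, and $z=xy$, and assume $x\le y$. Then $1/8\le1/\sqrt\theta\le z<x$. Put $c=\sqrt{(1-z)/(1+z)}$, so that $c\le\sqrt\rho$.

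*Step 1: Normalization.* For $s\in\{x,y\}$, consider
$$\frac{\sqrt{1-s^2}-\eta s}{\sqrt{1-z^2}-\eta z},\qquad \eta\in[c,\sqrt\rho].$$
The numerator is nonnegative and the denominator is positive. The derivative in $\eta$ has the sign of $z\sqrt{1-s^2}-s\sqrt{1-z^2}\le0$. The lemma states that the squares of these two ratios sum to at most 1 at $\eta=\sqrt\rho$, so it suffices to prove this at $\eta=c$. There the denominator equals $c$, and the claim becomes
$$P^2+Q^2\le1,\qquad P=\frac{\sqrt{1-x^2}}c-x,\quad Q=\frac{\sqrt{1-y^2}}c-y. \tag{EC.4}$$

The condition $Q\ge0$ means $y\le\bar y:=\sqrt{(1+z)/2}$. We fix $z$ and prove (EC.4) for all $y\in[\sqrt z,\bar y]$, with $x=z/y$. The function $s\mapsto\sqrt{1-s^2}/c-s$ is decreasing and equals 1 at $s=z$. Hence $0\le Q\le P\le1$.

*Step 2: Three direct cases.*

(a) If $y=\sqrt z$, then $P=Q=\sqrt{1+z}-\sqrt z$. This quantity decreases in $z$ and equals $1/\sqrt2$ at $z=1/8$, so (EC.4) holds.

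(b) If $y=\bar y$, then $Q=0$, so (EC.4) holds.

(c) If $x^2+y^2\ge1$, then $x^2\ge\max\{z^2,(1-z)/2\}\ge1/4$, so $y\ge x\ge1/2$. Using $x^2+y^2\ge2z$ twice,
$$(P+x)^2+(Q+y)^2=\frac{2-x^2-y^2}{c^2}\le2+2z\le2+x^2+y^2.$$
Hence $2(P^2+Q^2)\le P^2+Q^2+P+Q\le2$.

*Step 3: Concavity.* Write $x=\sin\omega$ and $y=\sin\omega'$ with acute angles, and let
$$C=\cos(\omega+\omega')=\sqrt{1+z^2-x^2-y^2}-z.$$
This is continuous and decreasing in $y$ on $[\sqrt z,\bar y]$. Case (c) is exactly the case $C\le0$. Since $\cos(\omega-\omega')=C+2z$, we have
$$1-x^2-y^2=C(C+2z),\qquad x\sqrt{1-x^2}+y\sqrt{1-y^2}=(C+2z)\sqrt{1-C^2}.$$
Expanding the squares in (EC.4) now gives
$$c^2(1-P^2-Q^2)=2c(C+2z)\sqrt{1-C^2}-(1-c^2)C(C+2z)-1.$$
The right side is concave in $C\in[0,1]$, because $\sqrt{1-C^2}$, $C\sqrt{1-C^2}$, and $-C^2$ are concave there.

The nonnegative values attained by $C$, if any, form a closed interval. Its right endpoint is case (a), and its left endpoint is case (b) or (c). A concave function that is nonnegative at both endpoints is nonnegative between them. ∎

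### EC.1.7. Proof of Theorem 1

*Step 1: Upper bound.* Let $\rho=(\sqrt\theta-1)/(\sqrt\theta+1)$, so that $R=1+\rho=2\sqrt\theta/(\sqrt\theta+1)$. Direct substitution gives $h(1/\theta)=\rho$. Take $\varepsilon_1,\dots,\varepsilon_n$ from Lemma 3. If $n\ge1$, repeated use of Lemma 4 gives
$$\sum_l h(\varepsilon_l)\le h\Big(\prod_l\varepsilon_l\Big)\le h(1/\theta)=\rho.$$
If $n=0$, the sum is zero. In both cases $\Lambda_R\le1$, and Lemmas 1 and 2 give the upper bound.

*Step 2: Lower bound.* Use the market $\mathcal M(U)$ of Section EC.1.2 with $U=1+\sqrt\theta$. Let an oblivious policy give $\bar r$ suppliers to demand 1 in expectation. At $p=1$ it earns at most $U+\theta-\bar r$. At any $p$ it earns at most $p(U\bar r+\theta-\bar r)$. By (EC.1), its fractions of the optimum at $p=1$ and as $p\to0$ are at most
$$\frac{1+\sqrt\theta+\theta-\bar r}{\theta+\sqrt\theta}\qquad\text{and}\qquad\frac{\sqrt\theta+\bar r}{\theta+\sqrt\theta}.$$
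These sum to $1+1/\sqrt\theta$, so one of them is at most $1/R$. ∎

### EC.1.8. Proof of Theorem 2

*Step 1: Upper bound.* In Lemma 3 we have $R^n\le\theta$. If $\theta\le R^{R-1}$, then $n\le R-1$. Since $h\le1$, it follows that $\Lambda_R\le1$, and Lemma 2 applies. The root $R>1$ of $R^{R-1}=\theta$ is $(1+o(1))\ln\theta/\ln\ln\theta$.

*Step 2: A market with many levels.* Take integers $K,A\ge2$ with $m:=A^{K-1}\le\theta$, and reals $1<B<A$ and $0<\delta\le1$. There are $m$ suppliers. For $l=1,\dots,K$, class $l$ consists of $n_l=A^{l-1}$ demands, each with utility $U_l=B^{1-l}$ for every supplier.

Let $p_l=\delta n_l/m$. Splitting the suppliers evenly among class $l$ gives
$$OPT_{p_l}\ge n_lU_l(1-e^{-\delta})\ge\frac{\delta n_lU_l}{1+\delta}.$$

Consider a policy of price $R$, and let $f_s$ be the expected fraction of suppliers that it gives to class $s$. This class earns at most $n_sU_s$. At probability $p_l$, it also earns at most $p_lmf_sU_s$ in expectation. Use the first bound for $s<l$ and the second for $s\ge l$, and divide by $\delta n_lU_l=p_lmU_l$:
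$$\frac1{R(1+\delta)}\le\frac{B}{\delta(A-B)}+\sum_{s\ge l}f_sB^{l-s}.$$
Add these inequalities with weight 1 for $l=1$ and weight $1-1/B$ for $l\ge2$. Every $f_s$ then has coefficient exactly 1. Since $\sum_s f_s\le1$,
$$R\ge\frac{1+(K-1)(1-1/B)}{(1+\delta)\Big(1+\dfrac{KB}{\delta(A-B)}\Big)}. \tag{EC.5}$$

*Step 3: Choice of parameters.* For large $\theta$, let $B=\ln\ln\theta$, $\delta=1/B$, $A=\lceil B^2\ln\theta\rceil$, and $K=1+\lfloor\ln\theta/\ln A\rfloor$. The numerator of (EC.5) is $(1+o(1))\ln\theta/\ln\ln\theta$, and the denominator tends to 1. ∎

### EC.1.9. Proof of Proposition 3

The output is feasible because $B^{K-1}<\theta$. Fix $k\le\theta$, and choose $l\le K$ such that $c:=B^{l-1}$ satisfies $c\le k\le Bc$. Call a selected pair *early* if it is among the first $c$ pairs selected for its demand. Let $W_i$ be the total utility of the early pairs of demand $i$. Then $W:=\sum_iW_i\le T_k(\mathbf x)$.

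We split the pairs $(i,j)$ of a solution attaining $\phi(k)$ into two types.

*Type 1: Demand $i$ receives its $c$th supplier at a step that begins with $j$ unassigned.* The pair $(i,j)$ was eligible whenever an early pair of $i$ was selected. Hence $u_{ij}\le W_i/c$. Each demand has at most $k$ such pairs, so their total utility is at most $BW$.

*Type 2: All other pairs.* By the stopping rule, $j$ is assigned at some step $t$ that begins with $|S_i|<c$. If $t\ge l$, let $t'$ be the last step at or before $t$ whose temporary cap is $c$. If $t<l$, let $t'=t$.

In both cases, $(i,j)$ is eligible at step $t'$. In the second case this holds because $|S_i|\le t-1<B^{t-1}$. Step $t'$ therefore selects a pair of utility at least $u_{ij}$. That pair is early, since the cap at $t'$ is at most $c$. Charge $(i,j)$ to it.

Each step assigns at most one supplier, and $t'\le t<t'+K$. So each early pair is charged at most $K$ times, and the Type 2 pairs total at most $KW$.

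Thus $\phi(k)\le(K+B)T_k(\mathbf x)$. For the stated $B$, we have $K=(1+o(1))\ln\theta/\ln\ln\theta$ and $B=o(K)$. Theorem 2 gives the matching lower bound on the price. ∎

### EC.1.10. Proof of Proposition 4

*Step 1: Upper bound.* Let $N_k(t)$ be the largest number of pairs with utility at least $t$ in a recommendation with cap $k$. Using only such pairs, start from a maximum-cardinality solution for cap 1. Augment it along alternating paths to a maximum solution for cap 2, then for cap 3, and so on up to $\theta$. Augmentation never lowers a demand's number of suppliers. The result $\mathbf x^t$ therefore satisfies $T_k(\mathbf x^t)\ge tN_k(t)$ for all $k$.

Let $Z=1+\ln(b/a)$. Draw $t$ with an atom of mass $1/Z$ at $a$ and density $1/(tZ)$ on $(a,b]$. Then
$$\mathbb E[T_k(\mathbf x^t)]\ge\frac1Z\Big(aN_k(a)+\int_a^bN_k(t)\,dt\Big)\ge\frac{\phi(k)}Z.$$

*Step 2: Lower bound.* In (EC.5), take $B=(b/a)^{1/(K-1)}$ and multiply all utilities by $b$, so that they lie in $[a,b]$. Let $A\to\infty$, then $\delta\to0$, and then $K\to\infty$. The bound tends to $1+\ln(b/a)$. ∎

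### EC.1.11. Proof of Theorem 3

*Step 1: An upper bound.* Let $L(\lambda)$ be the standard ex-ante relaxation (see, e.g., Ekbatani et al. 2026),
$$L(\lambda)=\max\ \sum_i\int_0^\infty\min\Big\{1,\ \lambda\sum_{j:u_{ij}>t}\hat p_{ij}x_{ij}\Big\}\,dt,$$
where the maximum is over fractional $\mathbf x\ge0$ satisfying (1). Each integral is a finite sum, so this is an LP. By the union bound, $L(\lambda)$ is at least the optimal expected utility. The ratio $L(\lambda)/\lambda$ is nonincreasing, and it is constant for $\lambda\le1/\theta$.

*Step 2: The policy.* For $l=1,\dots,K$, let $\mathbf x^l$ attain $L(\lambda_l)$ at $\lambda_l=B^{-l}$. Put $\bar{\mathbf x}=\frac1K\sum_l\mathbf x^l$, and apply the bipartite dependent rounding of Gandhi et al. (2006).

In polynomial time, this returns a random binary matrix $\mathbf X$ with mean $\bar{\mathbf x}$. Every vertex degree is the floor or ceiling of its fractional degree, so $\mathbf X$ satisfies (1). In addition, for every set $F$ of edges at one vertex,
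$$\Pr(X_e=0\ \ \forall e\in F)\le\prod_{e\in F}(1-\bar x_e).$$

Fix $i$ and $t$. Condition on the responses, and apply this inequality to the accepting suppliers with $u_{ij}>t$. Averaging over the independent responses, the probability that demand $i$ earns at most $t$ is bounded by
$$\prod_{j:u_{ij}>t}(1-\lambda\hat p_{ij}\bar x_{ij})\le\exp\Big(-\lambda\sum_{j:u_{ij}>t}\hat p_{ij}\bar x_{ij}\Big).$$

*Step 3: The guarantee.* If $\lambda\ge\lambda_K$, choose $l$ with $\lambda_l\le\lambda\le B\lambda_l$. Otherwise choose $l=K$. In that case $B^K<1/\lambda_0$, so $\lambda_K\le1/\theta$ by hypothesis. In both cases,
$$L(\lambda)\le\frac{\lambda}{\lambda_l}L(\lambda_l),\qquad \eta:=\frac{\lambda}{K\lambda_l}\le\frac BK.$$

We have $\bar{\mathbf x}\ge\mathbf x^l/K$. For every $s\ge0$,
$$1-e^{-\eta s}\ge(1-e^{-\eta})\min\{1,s\}\ge\frac{\eta}{1+\eta}\min\{1,s\}.$$
Integrating over $t$ and summing over demands gives
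$$\mathbb E[Obj(\mathbf X)]\ge\frac{\eta}{1+\eta}L(\lambda_l)\ge\frac{L(\lambda)}{K(1+\eta)}\ge\frac{L(\lambda)}{K+B}.\qquad∎$$
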